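# The resolvent equations for heterogeneous random graphs at finite connectivity: an optimal error bound on the real axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Metz solved the resolvent equations of the configuration model in the limit where the mean degree $c$ diverges at a fixed regularizer. We prove that their solution remains accurate, after integration over the energy, when $c$ is finite and the regularizer is zero. On the limiting random tree, choose a node in proportion to its degree. The expected total variation distance between its spectral measure and the analytic prediction is at most $C/\sqrt c$. The degree distribution is arbitrary with finite mean, the couplings $J$ are i.i.d. with finite fourth moment, and $C$ depends only on $\mathbb EJ^4/(\mathbb EJ^2)^2$. The order $c^{-1/2}$ is optimal. It follows that every unweighted unimodular Galton–Watson tree whose mean degree exceeds an absolute constant has absolutely continuous spectrum, almost surely when it is infinite. No concentration of the degrees is required.

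## 1. Introduction

The diagonal elements of the resolvent of a large sparse random graph encode both its spectral density and the spatial spread of its states. For locally tree-like graphs, their distribution solves the cavity, or resolvent, equations [2, 3]. Building on [4], Silva and Metz [1] solved these equations for the configuration model in the high-connectivity limit $c\to\infty$. They found that the self-energy of a node is its rescaled degree times a deterministic function, and they derived from this the distribution of the local density of states.

That derivation applies the law of large numbers at a regularizer $\eta>0$ and removes the regularizer afterwards. Localization depends on the opposite order of limits. A pure point measure with closely spaced atoms looks smooth at fixed $\eta$, whereas at $\eta=0$ the terms of the self-energy need not even be integrable. The argument of [1] therefore does not determine the spectral type at any finite $c$, and it gives no error estimate.

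Several rigorous results bear on this problem. Dembo, Lubetzky and Zhang [5] proved weak convergence of the empirical spectral distribution, for diverging mean degree, to a free multiplicative convolution. Absolutely continuous spectrum on Galton–Watson trees was obtained by Keller [6] and Bordenave [7] for trees close to deterministic ones. Arras and Bordenave [8], whose work is the closest to ours, proved it for offspring distributions with small relative fluctuations. In their regime the resolvent is close to the semicircular one, so strongly heterogeneous degrees are excluded.

More recently, Bordiga, Cipolloni and Salvi [9] showed that the *averaged* spectral measure has an absolutely continuous part for every supercritical offspring law of finite mean. The tree itself may nevertheless have none [10]. For Erdős–Rényi graphs with diverging mean degree, Bourgade et al. [11] proved an energy-averaged local semicircle law at all scales above the eigenvalue spacing. Non-rigorous studies of the local density of states include [12, 13].

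In this paper we prove that the solution of [1] holds at $\eta=0$ and finite $c$, with an energy-integrated, degree-weighted error of order $c^{-1/2}$. For a given coupling law with finite fourth moment, the bound is uniform over all degree distributions with mean $c$. Leaves, infinite variance and degrees spread over many scales are allowed, and $k/c$ need not have a limit. The bound concerns the spectral measure of each realization of the tree, so it yields absolutely continuous spectrum far from the semicircular regime. Two examples show that its order is optimal.

Section 2 defines the model. Section 3 states and proves the main theorem. Section 4 treats the high-connectivity limit, the negative binomial distribution and optimality, and section 5 discusses the scope of the results. The appendix contains the estimates on the mean-field equation.

## 2. The general setting

Let $(p_k)_{k\ge0}$ be a degree distribution with mean $c\in(0,\infty)$. We write
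$$\hat p_k=\frac{kp_k}{c},\qquad \langle f_k\rangle=\sum_{k\ge1}\hat p_kf_k,$$
and let $K$ have law $\hat p$. The local limit of the configuration model is the unimodular Galton–Watson tree. Its root $o$ has $k_o\sim p$ children, and every other node has an independent number of children distributed as $K-1$. All our statements concern this tree, so the number of nodes has already been sent to infinity.

The edges carry independent copies of a real coupling $J$, and $A$ is the weighted adjacency operator. We assume $0<\mathbb EJ^4<\infty$ and put
$$b=\mathbb EJ^2,\qquad \kappa_k=bk,\qquad \Gamma=c\,\frac{(\mathbb EJ^2)^2}{\mathbb EJ^4}.\tag{1}$$
The effective connectivity $\Gamma$ equals $c$ for unweighted graphs and $c/3$ for centred Gaussian couplings.

We will use the von Neumann dimension $\dim\mathcal H=\mathbb E\,(P_{\mathcal H})_{oo}$ of a closed subspace of $\ell^2$ defined equivariantly from the weighted tree [14, section 5]. It vanishes only for the zero subspace, and it obeys the rank–nullity formula for bounded equivariant maps.

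The operator $A$ is almost surely essentially self-adjoint on finitely supported vectors. To see this, let $V_t$ be the set of nodes $x$ with $\sum_{x'\sim x}|J_{xx'}|>t$. The compression of $A$ to the complement of $V_t$ is bounded and symmetric, so a vector of $\ker(A^*\mp i)$ that vanishes on $V_t$ is zero. Hence $\dim\ker(A^*\mp i)\le\mathbb P(o\in V_t)$, which tends to $0$ as $t\to\infty$.

For $z=\lambda+i\eta$ in the upper half-plane $\mathbb H$, let
$$G_{oo}(z)=\big((A-z)^{-1}\big)_{oo}=\int\frac{\mu_o(dx)}{x-z}.$$
This convention differs from that of [1] by a sign and a complex conjugation. The random measure $\mu_o$ is the local density of states, and $\mathbb E\mu_o$ is the limiting spectral distribution. Boundary values at $\lambda+i0$ exist for almost every $\lambda$, and $\pi^{-1}\operatorname{Im}G_{oo}(\lambda+i0)$ is the density of the absolutely continuous part of $\mu_o$.

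Let $X(z)$ be the cavity resolvent, that is, the root resolvent of the subtree below a child of $o$. With independent copies $X_j$ of $X$ and $J_j$ of $J$, define
$$S_n=\sum_{j=1}^nJ_j^2X_j,\qquad G_n=-\frac1{z+S_n}.\tag{2}$$
The Schur complement formula gives the resolvent equations $X\overset d=G_{K-1}$ and $G_{oo}\overset d=G_{k_o}$, as identities between random analytic functions. Let $\mu_k$ be the measure with Stieltjes transform $G_k$. It is distributed as $\mu_o$ given $k_o=k$.

The solution of [1], with the law of $k/c$ as rescaled degree distribution, replaces the self-energy $S_k$ by $\kappa_km$, where
$$m=\langle g_k\rangle,\qquad g_k=-\frac1{z+\kappa_km}.\tag{3}$$
Equation (3) has a unique solution $m(z)\in\mathbb H$. Each $g_k$ is the Stieltjes transform of a probability measure $\rho_k$. When $\hat p_k>0$, this measure is absolutely continuous, with density $\pi^{-1}\kappa_k|g_k|^2\operatorname{Im}m$ evaluated at $\lambda+i0$. These facts are proved in the appendix.

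## 3. The resolvent equations at finite connectivity

Wherever $\operatorname{Im}m(\lambda+i0)>0$, we measure the error in the self-energy by
$$d_k(\lambda)=\min\left\{1,\ \frac{|S_k(\lambda+i0)-\kappa_km(\lambda+i0)|}{\kappa_k\operatorname{Im}m(\lambda+i0)}\right\}.$$
We also write $d_{\rm TV}(\mu,\rho)=\sup_I|\mu(I)-\rho(I)|$, with the supremum over Borel sets.

**Theorem 1.** *There is an absolute constant $C$ such that, for every degree distribution with mean $c\in(0,\infty)$ and every coupling law with $0<\mathbb EJ^4<\infty$,*
$$\sum_{k\ge1}\frac{kp_k}{c}\,\mathbb E\int d_k(\lambda)\,\rho_k(d\lambda)\le\frac C{\sqrt\Gamma}\tag{4}$$
*and*
$$\sum_{k\ge1}\frac{kp_k}{c}\,\mathbb E\,\mu_k^{\rm sing}(\mathbb R)\ \le\ \sum_{k\ge1}\frac{kp_k}{c}\,\mathbb E\,d_{\rm TV}(\mu_k,\rho_k)\ \le\ \frac C{\sqrt\Gamma}.\tag{5}$$

**Corollary 2.** *There is an absolute constant $\Gamma_0$ with the following property. If $\Gamma>\Gamma_0$ and $J\ne0$ almost surely, then $\mu_o$ has a nonzero absolutely continuous part almost surely on the event that the tree is infinite. The same holds for an ordinary Galton–Watson tree with any almost surely finite offspring number $N_+$, if $c$ in (1) is taken to be $1/\mathbb E[(1+N_+)^{-1}]$.*

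The proof starts at a height where the law of large numbers is effective. We move $z$ towards the real axis along a Brownian path, and stop if a truncated mean of $X$ departs from $m$ or a truncated second moment becomes large. Until then, adding one neighbour to a node bounds higher moments of its resolvent by harmonic functions, whose means are conserved along the path. These moment bounds show that stopping is unlikely.

Continuity arguments in $z$ are standard for local laws [15]. Harmonicity in the energy was used on trees by Aizenman, Sims and Warzel [16], and hyperbolic contraction by Froese, Hasler and Spitzer [17]. We also use the Brownian form of Kolmogorov's weak-type inequality [18], and an analytic truncation in the spirit of Hardy space interpolation [19].

### 3.1. The mean-field equation

The theorem is invariant under a rescaling of $J$. Throughout section 3 we may therefore assume
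$$\mathbb EJ^2=\mathbb EJ^4=b\le1,\qquad\text{so that}\qquad \Gamma=bc,\quad\langle1/\kappa_k\rangle\le1/\Gamma.$$
The letter $C$ denotes absolute constants. We fix $\ell=2^{10}$, $\delta=2^{-10}$ and $\varepsilon_0=2^{-30}$. Define the following functions of $z$:
$$y=\operatorname{Im}m,\quad v=\langle|g_k|^2\rangle,\quad a=\langle\kappa_k|g_k|^2\rangle,\quad\theta=|1-\langle\kappa_kg_k^2\rangle|,\quad\varepsilon=\frac{|m|}{|z|\,y}.$$
With $\Psi_z(w)=w+\langle(z+\kappa_kw)^{-1}\rangle$, equation (3) reads $\Psi_z(m)=0$. We call $z_0=\lambda+i\ell$ *regular* if $\varepsilon\le\varepsilon_0$ and $v\le\varepsilon_0\theta y$ at $z_0$.

**Lemma 3.**

(a) *On $\mathbb H$ we have $y=\eta v+ay$, $\ a<1$, $\ v\le2\varepsilon y$ and $|g_k|\le2\varepsilon$.*

(b) *The function*
$$\mathcal E=v+y\min(1,\varepsilon)^{27/25}\theta^{-9/10}+\frac{v^2}{y\theta^2}$$
*satisfies $\int_{\mathbb R}\mathcal E(\lambda+i\ell)\,d\lambda\le C\Gamma^{-1/2}$.*

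(c) *Let $z_0=\lambda+i\ell$ be regular, and evaluate $y,\theta,g_k$ at $z_0$. For every $z$ in*
$$Q=\{|\operatorname{Re}z-\lambda|\le\ell,\ 0<\operatorname{Im}z\le2\ell\}$$
*we have $|m(z)-m(z_0)|\le\delta y$. If in addition $|w-m(z)|\le\delta y$, then*
$$|z+\kappa_kw|^{-1}\le4|g_k|,\qquad|w-m(z)|\le2|\Psi_z(w)|/\theta.$$

The proof is in the appendix.

We now fix $z_0=\lambda+i\ell$. In the rest of section 3, the symbols $y,v,a,\theta,\varepsilon,g_k,\mathcal E$ without an argument denote values at $z_0$. Put $\Lambda_k=\ell+\kappa_ky$. Then
$$\Lambda_k\ge1,\qquad\Lambda_k|g_k|\le1,\qquad\langle\Lambda_k|g_k|^2\rangle=y,\qquad\kappa_kv\le2\varepsilon\Lambda_k.\tag{6}$$
We also need the damped resolvent
$$F_n=-\frac1{z+i+S_n}=\frac{G_n}{1-iG_n}.$$
Writing $|x|_1=\min(1,|x|)$, we have $\frac12|G_n|_1\le|F_n|\le|G_n|_1$.

### 3.2. Estimates away from the real axis

**Lemma 4.** *At $z=z_0$ we have $|\mathbb EX-m|\le\delta y/4$ and $\mathbb E|X|^2\le16v$. Moreover, for $k\ge1$ and $|n-k|\le1$,*
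$$\mathbb P(|G_n|>4|g_k|)\le C\kappa_kv|g_k|^2,\qquad\mathbb E\operatorname{Im}F_n\le C\Lambda_k|g_k|^2.\tag{7}$$

*Proof.* Put $\tilde m=\mathbb EX$, $\tilde u=\mathbb E|X|^2$ and $\tilde g_k=-1/(z_0+\kappa_k\tilde m)$. Both $\tilde v=\langle|\tilde g_k|^2\rangle$ and $\tilde a=\langle\kappa_k|\tilde g_k|^2\rangle$ are finite. The variable $\Delta=S_n-\kappa_k\tilde m$ satisfies $\mathbb E|\Delta|^2\le3\kappa_k\tilde u$, and
$$G_n=\tilde g_k+\tilde g_kG_n\Delta=\tilde g_k+\tilde g_k^2\Delta+\tilde g_k^2G_n\Delta^2.$$
Take $n=k-1$, so that $\mathbb E\Delta=-b\tilde m$. Using $|G_n|\le1/\ell$ and averaging over $k$, we get, with $e=\tilde m-\langle\tilde g_k\rangle$,
$$\tilde u\le2\tilde v+\frac{6\tilde a\tilde u}{\ell^2},\qquad|e|\le\frac{\tilde v+3\tilde a\tilde u}{\ell},\qquad(1-\tilde a)\operatorname{Im}\tilde m=\ell\tilde v+\operatorname{Im}e.$$
Since $\ell\tilde u\le\operatorname{Im}\tilde m$, the last two relations give $1-\tilde a\ge-3\tilde a/\ell^2$, and so $\tilde a\le2$. It follows in turn that
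$$\tilde u\le4\tilde v,\qquad|e|\le\frac{25\tilde v}\ell,\qquad1-\tilde a\ge\frac{\ell\tilde v}{2\operatorname{Im}\tilde m}.$$
Now $\tilde m-m=\langle\kappa_k\tilde g_kg_k\rangle(\tilde m-m)+e$, and $|\langle\kappa_k\tilde g_kg_k\rangle|\le\sqrt{\tilde a}$. Therefore
$$|\tilde m-m|\le\frac{2|e|}{1-\tilde a}\le\frac{100\operatorname{Im}\tilde m}{\ell^2}.$$
This implies $|\tilde m-m|\le\delta y/4$. Consequently $|\tilde g_k|\le2|g_k|$ and $\tilde u\le16v$.

If $|\tilde g_k\Delta|\le1/2$, then $|G_n|\le4|g_k|$. Chebyshev's inequality thus gives the first bound in (7). For the second, use
$$\operatorname{Im}F_n\le16|g_k|^2(1+\ell+\operatorname{Im}S_n)+\mathbf 1\{|G_n|>4|g_k|\},$$
together with $\mathbb E\operatorname{Im}S_n\le4\kappa_ky$ and $v\le y$. ∎

### 3.3. A Brownian path towards the real axis

In sections 3.3–3.5 we assume that $z_0$ is regular. For $x\in\mathbb H$, define the analytic truncation
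$$T(x)=\frac x{1-ix}-i\Big(\frac x{1-ix}\Big)^2=x+\frac{x^3}{(1-ix)^2}.$$
It satisfies
$$|T(x)|\le2|x|_1,\qquad|x-T(x)|\le|x|^3,\qquad\operatorname{Im}(x-T(x))\ge-2|x|_1^3.\tag{8}$$
The last bound follows from the second if $|x|\le1$, and from the first and $\operatorname{Im}x>0$ otherwise. Introduce the deterministic functions
$$w(z)=\mathbb E\,T(X(z)),\qquad u(z)=\mathbb E|X(z)|_1^2.$$
The first is analytic and the second is continuous.

Fix $\eta\in(0,1)$ and let $Q_\eta=Q\cap\{\operatorname{Im}z\ge\eta\}$. Define the compact set
$$\mathcal A=\{z\in Q_\eta:\ |w(z)-m(z)|\le\delta y,\ u(z)\le\delta y\}.$$
By Lemma 4, (8) and $16v\le32\varepsilon_0y$, both inequalities are strict at $z_0$.

Let $B_t$ be a planar Brownian motion started at $z_0$ and independent of the trees. Let $\sigma_0$ be its hitting time of $\partial Q_\eta$. Let $\sigma$ be the minimum of $\sigma_0$ and the first time at which one of the two inequalities becomes an equality. Put $Z=B_\sigma$. Then $Z\in\mathcal A$, and $Z$ is independent of the trees. Below, $\xi$ stands for either $z_0$ or $Z$, and expectations include the average over $Z$.

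Let $f$ be analytic near $\mathcal A$, possibly random but independent of $B$. Define the seminorm
$$\|f\|=\mathbb E|f(z_0)|+\mathbb E|\operatorname{Im}f(Z)|.$$

**Lemma 5.** *For such $f$ and every $\Lambda>0$,*
$$\|f\|\le2\mathbb E|f(z_0)|+2\mathbb E(\operatorname{Im}f(Z))_-,\tag{9}$$
$$\mathbb E\min(\Lambda,|f(\xi)|)\le C\Lambda\big(\|f\|/\Lambda\big)^{9/10},\qquad\mathbb E|f(\xi)|_1^3\le C\|f\|.\tag{10}$$

*Proof.* Given $f$, the process $f(B_{t\wedge\sigma})$ is a bounded martingale. This gives (9).

Both bounds in (10) follow by integrating Kolmogorov's inequality $\mathbb P(|f(\xi)|>s)\le C\|f\|/s$, whose proof we recall. We may take $f$ deterministic and $\xi=Z$. The real and imaginary parts $N',N''$ of $f(B_{t\wedge\sigma})-f(z_0)$ have equal quadratic variations, and $\mathbb E|N''_\infty|\le\|f\|$. Stop both when $|N''|$ reaches $s$, which happens with probability at most $\|f\|/s$. The stopped $N''$ has second moment at most $s\|f\|$, and hence so does the stopped $N'$. Chebyshev's inequality completes the proof. ∎

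### 3.4. Moments of the resolvent

**Lemma 6.** *For $k\ge1$ and $\xi\in\{z_0,Z\}$,*
$$\mathbb E|G_{k-1}(\xi)|_1^2\le C|g_k|^2,\qquad\mathbb E|G_{k-1}(\xi)|_1^3\le C|g_k|^2/\Lambda_k.\tag{11}$$

*Proof.* Fix $z\in\mathcal A$. Lemma 3(c) gives $\operatorname{Im}w\ge(1-2\delta)y$, and (8) gives $\mathbb E[\operatorname{Im}X;\,|X|\le1]\ge\operatorname{Im}w-2u$. Since $(1+t)^{-3}\ge1-3t$ and $\mathbb EJ^4=b$,
$$\mathbb E\frac{J^2\operatorname{Im}X}{(1+J^2|X|)^3}\ge b(\operatorname{Im}w-5u)\ge\frac{by}2.$$
We now add one neighbour. Because $|z+i+S_n|\ge1$,
$$|F_{n+1}|\ge\frac{|F_n|}{1+J_{n+1}^2|X_{n+1}|}.$$
The summands of $S_{n+1}$ are exchangeable, and the last one is independent of $F_n$. For $j=2,3$ we obtain
$$\mathbb E\big[|F_{n+1}|^j\operatorname{Im}S_{n+1}\big]=(n+1)\,\mathbb E\big[|F_{n+1}|^jJ_{n+1}^2\operatorname{Im}X_{n+1}\big]\ge\tfrac12\kappa_{n+1}y\,\mathbb E|F_n|^j.$$
Also $|F_n|^2(1+\operatorname{Im}S_n)\le\operatorname{Im}F_n\le|F_n|\le1$. Hence
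$$\kappa_{n+1}y\,\mathbb E|F_n|^2\le2\,\mathbb E\operatorname{Im}F_{n+1},\qquad\kappa_{n+1}y\,\mathbb E|F_n|^3\le2\,\mathbb E|F_{n+1}|^2.$$
Combining these with $|F_n|^3\le|F_n|^2\le\operatorname{Im}F_n$ gives
$$(1+\kappa_ky)\,\mathbb E|F_{k-1}|^2\le\mathbb E\operatorname{Im}(F_{k-1}+2F_k),$$
$$(1+\kappa_k^2y^2)\,\mathbb E|F_{k-1}|^3\le\mathbb E\operatorname{Im}(F_{k-1}+4F_{k+1}).$$
The right-hand sides are bounded harmonic functions of $z$. Their means at $Z$ therefore equal their values at $z_0$, which are at most $C\Lambda_k|g_k|^2$ by (7). ∎

Averaging (11) over $k$ yields
$$\mathbb Eu(\xi)\le Cv,\qquad\tau:=\mathbb E|X(z_0)|_1^3+\mathbb E|X(Z)|_1^3\le Cv\le C\varepsilon y.\tag{12}$$

For $n\in\{k-1,k\}$, split the self-energy as $S_n=\kappa_kw+M+R$, where
$$M=\sum_{j\le n}J_j^2T(X_j)-\kappa_kw,\qquad R=\sum_{j\le n}J_j^2\big(X_j-T(X_j)\big).$$
At a fixed $z$ we have $\mathbb EM=-(k-n)bw$ and $\mathbb E|M|^2\le4\kappa_ku$. Since $|X(z_0)|\le1$, equations (8) and (9) give $\|X-T(X)\|\le4\tau$. Thus
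$$\mathbb E|M(\xi)|^2\le C\kappa_kv,\qquad\|R\|\le4\kappa_k\tau,\qquad\mathbb E\min(\Lambda_k,|R(\xi)|)\le C\Lambda_k(\tau/y)^{9/10}.\tag{13}$$

### 3.5. The equation for the truncated mean

**Lemma 7.** *We have $\tau\le Cy\varepsilon^{4/3}$ and $\mathbb E|w(Z)-m(Z)|\le Cy\,\varepsilon^{27/25}\theta^{-9/10}$.*

*Proof.* Take $n=k-1$ and $\Delta=M+R$. Near $\mathcal A$ define the analytic functions
$$f_k=-\frac1{z+\kappa_kw(z)},\qquad Y_k=G_{k-1}-f_k-f_k^2M.$$
We drop the indices $k$ and $k-1$ where no confusion can arise. On $\mathcal A$, Lemma 3(c) gives $|f|\le4|g|$ and $\operatorname{Im}f\le C\Lambda|g|^2$. The resolvent identity gives
$$Y-f^2R=f^2G\Delta^2=f(G-f)\Delta.\tag{14}$$

*Step 1: a one-sided bound on $\mathcal A$.* We claim that
$$(\operatorname{Im}Y)_-\le C|g|^2D,\qquad D:=\min(\Lambda,|R|)+|M|^2/\Lambda.\tag{15}$$
If $|M|,|R|\le\Lambda/16$, then $|f\Delta|\le1/2$. Hence $|G|\le2|f|\le8/\Lambda$, and (14) gives the claim. Otherwise $D\ge\Lambda/256$, and $|M|\le\Lambda+|M|^2/\Lambda\le CD$. Since $\operatorname{Im}G>0$, we then have
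$$(\operatorname{Im}Y)_-\le\operatorname{Im}f+|f|^2|M|\le C|g|^2D.$$

*Step 2: a two-sided bound at $z_0$.* Let $\mathcal B=\{|G|>4|g|\}$. Outside $\mathcal B$, (14) gives
$$|Y-f^2R|\le C|g|^2\min(|g||\Delta|^2,|\Delta|)\le C|g|^2(|g||M|^2+|R|),$$
where we distinguished $|R|\le|M|$ from $|R|>|M|$. On $\mathcal B$, the definition of $Y$ gives $|Y|\le C|G|+C|g|^3|M|^2$. By Hölder's inequality, (7), (11) and (6),
$$\mathbb E[|G|;\mathcal B]\le C\big(|g|^2/\Lambda\big)^{1/3}\big(\kappa v|g|^2\big)^{2/3}\le C|g|^2\Lambda^{1/3}\varepsilon^{2/3}.$$
By (6), (12) and (13), we also have $\mathbb E|M(\xi)|^2/\Lambda\le C\varepsilon$ and $\mathbb E|R(z_0)|\le C\Lambda(\tau/y)^{9/10}$. Inserting these estimates and (15) into (9), we find
$$\|Y_k\|\le C|g_k|^2\Big[\Lambda_k(\tau/y)^{9/10}+\Lambda_k^{1/3}\varepsilon^{2/3}\Big].\tag{16}$$

*Step 3: improving the bound on $\tau$.* By (12) and (16), $\|Y\|\le C|g|^2\Lambda\varepsilon^{2/3}$. From $G=f+f^2M+Y$, (10) and $|g|\le2\varepsilon$ we get
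$$\mathbb E|G(\xi)|_1^3\le C\big(|g|^3+|g|^4\kappa v+\|Y\|\big)\le C|g|^2\Lambda\varepsilon^{2/3}.$$
The geometric mean of this bound and the second bound in (11) is $C|g|^2\varepsilon^{1/3}$. Averaging over $k$ gives $\tau\le Cv\varepsilon^{1/3}\le Cy\varepsilon^{4/3}$.

*Step 4: stability.* Insert the improved bound into (16). Since $\langle\Lambda_k^{1/3}|g_k|^2\rangle\le y^{1/3}v^{2/3}$, we obtain $\langle\|Y_k\|\rangle\le Cy\varepsilon^{6/5}$.

The function $\psi(z)=\Psi_z(w(z))=w-\langle f_k\rangle$ is analytic near $\mathcal A$. At each fixed $z\in\mathcal A$, the equation $\mathbb EX=\langle\mathbb EG_{k-1}\rangle$ gives
$$\psi=\langle\mathbb EY_k\rangle-\mathbb E[X-T(X)]-bw\langle f_k^2\rangle.$$
The last term has modulus at most $C\varepsilon v$, because $|w|\le2|m(z_0)|\le4\varepsilon$. Hence $\|\psi\|\le Cy\varepsilon^{6/5}$.

By Lemma 3(c), $|w(Z)-m(Z)|\le\min(y,2|\psi(Z)|/\theta)$. By (10), the mean of this quantity is at most $Cy(\varepsilon^{6/5}/\theta)^{9/10}$. ∎

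### 3.6. Passage to the real axis

*Proof of Theorem 1.* Define the deterministic function
$$L(z)=\Big\langle|g_k(z)|^2\,\mathbb E\min\big(\kappa_k\operatorname{Im}m(z),\ |S_k(z)-\kappa_km(z)|\big)\Big\rangle.$$
Lemma 3(a) gives $L(z)\le\operatorname{Im}m(z)$. We claim that, for every $\lambda\in\mathbb R$ and $\eta\in(0,1)$,
$$\int_{\lambda-1}^{\lambda+1}L(x+i\eta)\,dx\le C\,\mathcal E(\lambda+i\ell).\tag{17}$$

Suppose first that $z_0=\lambda+i\ell$ is regular. Write $S_k-\kappa_km=M+R+\kappa_k(w-m)$. We use (13) with $n=k$, Lemma 3(c), Lemma 7 and $\langle\sqrt{\kappa_k}|g_k|^2\rangle\le\sqrt{av}$. This gives
$$\mathbb EL(Z)\le C\Big\langle|g_k|^2\Big(\sqrt{\kappa_kv}+\Lambda_k\varepsilon^{6/5}+\kappa_k\,\mathbb E|w(Z)-m(Z)|\Big)\Big\rangle\le C\mathcal E,$$
where we also used $\theta\le2$. By Markov's inequality, (12) and Lemma 7,
$$\mathbb P(\sigma<\sigma_0)\le\frac{\mathbb E|w(Z)-m(Z)|+\mathbb Eu(Z)}{\delta y}\le\frac{C\mathcal E}y.$$
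Since $L\le2y$ on $Q$, it follows that $\mathbb EL(B_{\sigma_0})\le C\mathcal E$.

The rectangle $Q_\eta$ has width $2\ell$ and height between $2\ell-1$ and $2\ell$. The law of $B_{\sigma_0}$ therefore has density at least $1/C$ on the segment $[\lambda-1,\lambda+1]+i\eta$, uniformly in $\eta$. This proves (17) in the regular case.

If $z_0$ is not regular, then $\varepsilon>\varepsilon_0$ or $v>\varepsilon_0\theta y$. In either case $y\le C\mathcal E$. The Poisson formula in the half-plane above height $\eta$ gives $\int_{\lambda-1}^{\lambda+1}\operatorname{Im}m(x+i\eta)\,dx\le Cy$, so (17) holds again.

Integrating (17) over $\lambda$ and using Lemma 3(b), we get $\int L(x+i\eta)\,dx\le C\Gamma^{-1/2}$. Fatou's lemma as $\eta\downarrow0$ yields (4).

Finally, suppose $d=d_k(\lambda)<1$. At $\lambda+i0$ we then have $\operatorname{Im}S_k\ge(1-d)\kappa_k\operatorname{Im}m$ and $|\lambda+S_k|\le(1+d)|\lambda+\kappa_km|$. Therefore
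$$\operatorname{Im}G_k(\lambda+i0)\ge(1-3d)\operatorname{Im}g_k(\lambda+i0),$$
which is also true when $d=1$. Hence $\rho_k(I)-\mu_k(I)\le3\int d_k\,d\rho_k$ for every Borel set $I$. Both measures have mass one, so the second inequality in (5) follows. The first holds because $\rho_k$ is absolutely continuous. ∎

*Proof of Corollary 2.* Let $q$ be the probability that $\operatorname{Im}X(\lambda+i0)=0$ for almost every $\lambda$. Almost everywhere on the real axis, $G_n$ is finite and nonzero, and $\operatorname{Im}G_n=|G_n|^2\sum_jJ_j^2\operatorname{Im}X_j$. Thus $\mu_n$ is singular with probability $q^n$, and $q=\langle q^{k-1}\rangle$.

For $\Gamma>\Gamma_0:=\max(2,C^2)$, inequality (5) forces $q<1$. The offspring number is not identically one, because $c\ge\Gamma>2$. So $q$ is the extinction probability of the cavity tree. Finite trees have no absolutely continuous spectrum, and the claim follows for both the cavity tree and the full tree.

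An ordinary Galton–Watson tree is the cavity tree for the degree distribution $p_k=c\,\mathbb P(N_+=k-1)/k$, $k\ge1$. ∎

## 4. Results for specific degree distributions

### 4.1. Spectral density and local density of states as $c\to\infty$

We return to the scaling of [1], with $J_1=1$. Consider a sequence of models such that
$$\mathbb EJ^2=1/c,\qquad c\,\mathbb EJ^4\to0,\qquad k_o/c\Rightarrow\nu,\qquad\int\kappa\,\nu(d\kappa)=1,\qquad\nu(\{0\})=0.\tag{18}$$
The second condition says that $\Gamma\to\infty$. Let $m_\nu(z)\in\mathbb H$ solve $m_\nu=-\int\kappa\,\nu(d\kappa)/(z+\kappa m_\nu)$. Write $m_\nu(\lambda)$ for its boundary value and $\Sigma=\{\lambda:\operatorname{Im}m_\nu(\lambda)>0\}$. The spectral density predicted in [1] is
$$\rho_\nu(\lambda)=\frac{\mathbf 1_\Sigma(\lambda)}\pi\int\nu(d\kappa)\operatorname{Im}\frac{-1}{\lambda+\kappa m_\nu(\lambda)}.$$

**Corollary 8.** *Assume (18). Let $\lambda$ be independent of the tree and uniform on a bounded subset of $\Sigma$ of positive measure. Then*
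$$G_{oo}(\lambda+i0)+\frac1{\lambda+(k_o/c)\,m_\nu(\lambda)}\to0\quad\text{in probability}.\tag{19}$$
*Moreover, $\mathbb E\mu_o^{\rm sing}(\mathbb R)\to0$ and $d_{\rm TV}(\mathbb E\mu_o,\rho_\nu)\to0$.*

At such a random energy, the distributions of the resolvent and of the local density of states found in [1] thus remain valid when the regularizer is removed first.

*Proof.* Fix $\lambda\in\Sigma\setminus\{0\}$. Since $|\kappa/(z+\kappa w)|\le1/\operatorname{Im}w$, the functions $\Psi_z$ converge locally uniformly on $\mathbb H$ as $c\to\infty$ and $z\to\lambda$. The limit vanishes at $m_\nu(\lambda)$ and is not identically zero. By Hurwitz's theorem and uniqueness in (3), $m(\lambda+i0)\to m_\nu(\lambda)$ for almost every $\lambda\in\Sigma$.

Relative to $p_k\,d\lambda$, the weight in (4) is $\pi^{-1}\kappa_k^2|g_k|^2\operatorname{Im}m$. By (18) and the convergence just proved, this weight is bounded away from zero in probability. So $d_{k_o}(\lambda)\to0$ in probability, which gives (19).

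Next we check that $\rho_\nu$ has mass one. As in the appendix, $|m_\nu|\le1$, and so $\int_\Sigma\operatorname{Im}m_\nu=\pi$. On $\Sigma$, the function $\operatorname{Im}m_\nu$ is the average under $\kappa\,\nu(d\kappa)$ of $\operatorname{Im}[-1/(\lambda+\kappa m_\nu)]$. Each of these functions has integral at most $\pi$, so the integral equals $\pi$ for $\nu$-almost every $\kappa$.

Put $r_c(\lambda)=\pi^{-1}\mathbb E\operatorname{Im}G_{oo}(\lambda+i0)$. By (19) and Fatou's lemma, every subsequence has a further subsequence along which $\liminf r_c\ge\rho_\nu$ almost everywhere. Hence $\int(\rho_\nu-r_c)_+\to0$. This integral bounds both $\mathbb E\mu_o^{\rm sing}(\mathbb R)$ and $d_{\rm TV}(\mathbb E\mu_o,\rho_\nu)$. ∎

### 4.2. The negative binomial distribution

Take negative binomial degrees with mean $c$ and variance $c+c^2/\alpha$, where $\alpha>0$ is fixed, and let $J=c^{-1/2}$. Then (18) holds, and $\nu$ has density proportional to $\kappa^{\alpha-1}e^{-\alpha\kappa}$.

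**Proposition 9.** *For every $\alpha>0$, the following hold in this model as $c\to\infty$.*

(a) *For each bounded interval $I$, the Lebesgue measure of $\{\lambda\in I:\operatorname{Im}G_{oo}(\lambda+i0)=0\}$ tends to zero in probability.*

(b) *The quantity $\sqrt c\,\langle\mathbb E\,d_{\rm TV}(\mu_k,\rho_k)\rangle$ stays between two positive constants.*

*Proof.* (a) By (19), it suffices to show that $\Sigma$ has full measure. Suppose that $m_\nu(\lambda)$ is real at some $\lambda\ne0$. Identity (20) of the appendix applies to $m_\nu$, and $v$ stays bounded below as $\eta\downarrow0$. It follows that $-\lambda/m_\nu(\lambda)\in(0,\infty)$. Since $a<1$, Fatou's lemma gives
$$\int\frac{\kappa^2\,\nu(d\kappa)}{|\lambda+\kappa m_\nu(\lambda)|^2}\le1.$$
But this integral diverges at $\kappa=-\lambda/m_\nu(\lambda)$, a contradiction.

(b) The upper bound is (5). For the lower bound, note that a tree is bipartite, so $X_j(i)=ix_j$ with $x_j\in[0,1]$. Then
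$$\int\frac{\mu_k(d\lambda)}{1+\lambda^2}=\Big(1+\frac1c\sum_{j\le k}x_j\Big)^{-1}.$$
The resolvent equation gives $\mathbb Ex_1\ge\mathbb E(1+K/c)^{-1}$, which is bounded below. By the law of large numbers, every subsequential limit law of $x_1$ is that of $(1+r\hat\kappa)^{-1}$, with $r>0$ and $\hat\kappa\sim\kappa\,\nu(d\kappa)$. So the variance of $x_1$ is bounded below.

For $c\le k\le2c$, the Berry–Esseen theorem now shows that the displayed integral has mean distance at least a constant times $c^{-1/2}$ from any deterministic number. The $\hat p$-mass of these degrees is bounded below, and (b) follows. ∎

In particular, $\rho_\nu>0$ almost everywhere for every finite $\alpha$. The bounded support reported in [1] for large $\alpha$ is a property of the truncated expansion in $1/\alpha$ used there. Unboundedness of the limiting support can also be read from [5]. Part (a) adds that absolutely continuous spectrum of the tree itself reaches these energies at large finite $c$.

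### 4.3. Localized states and optimality

The singular mass alone can attain the order in (5).

**Proposition 10.** *Let $J=1$, $p_n=3/4$ and $p_{9n^2}=1/4$, where $n\ge1$. Then*
$$\mathbb E\mu_o(\{0\})\ge\frac14,\qquad\langle\mathbb E\mu_k(\{0\})\rangle\ge\frac1{7\sqrt c}.$$

*Proof.* Here $9n^2/4\le c\le3n^2$ and $\hat p_n\le1/(3n)$. Let $V_+$ be the set of nodes of degree $9n^2$. Let $V_-$ be the set of nodes of degree $n$ whose neighbours all lie in $V_+$. Then $\mathbb P(o\in V_+)=1/4$, and a union bound gives $\mathbb P(o\in V_-)\ge1/2$.

The operator $A$ maps $\ell^2(V_-)$ into $\ell^2(V_+)$. Its kernel in $\ell^2(V_-)$ therefore has von Neumann dimension at least $1/4$. Thus $p_n\mathbb E\mu_n(\{0\})\ge1/4$, and $\hat p_n\mathbb E\mu_n(\{0\})\ge n/(4c)\ge1/(7\sqrt c)$. ∎

This example also shows that the weight $k/c$ cannot be removed from (5), even when the minimum degree diverges.

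## 5. Summary and discussion

We have shown that the analytic solution of Silva and Metz approximates the unregularized local density of states of the limiting tree. The degree-weighted total variation error is at most $C\Gamma^{-1/2}$, for every degree distribution of finite mean and all couplings with finite fourth moment. For unweighted graphs, a large mean degree is therefore enough to make most of the degree-weighted spectral mass absolutely continuous. The order of the error is attained in two ways: by central limit fluctuations of the self-energy (Proposition 9) and by eigenstates at zero energy (Proposition 10).

The estimate is integrated over the energy. It does not describe a prescribed energy such as $\lambda=0$, and it does not give purity of the spectrum on an interval, which [8] obtains for leafless trees with concentrated degrees. It also makes no assertion about individual eigenvectors of finite graphs. We have not tried to optimize $C$ or $\Gamma_0$. It would be interesting to find the smallest mean degree that guarantees absolutely continuous spectrum for all degree distributions, and to extend the bound to on-site disorder.

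## Appendix. Estimates for the mean-field equation

**Existence and uniqueness.** The map $\Phi_z(w)=-\langle(z+\kappa_kw)^{-1}\rangle$ sends $\mathbb H$ into $\mathbb H\cap\{|w|\le1/\eta\}$, and it sends the latter set into a compact subset of $\mathbb H$. Its second iterate is thus a strict hyperbolic contraction. The iterates converge to a unique fixed point $m(z)$, which is analytic by Vitali's theorem.

Dominated convergence gives $-i\eta\,m(i\eta)\to1$ as $\eta\to\infty$. So $m$ and the $g_k$ are Stieltjes transforms of probability measures. By uniqueness, $m(it)=ir(t)$ for $t>0$, where $r>0$ and $r=\langle(t+\kappa_kr)^{-1}\rangle$. This argument and the identities below apply equally to averages under $\kappa\,\nu(d\kappa)$.

**Proof of Lemma 3(a).** Averaging $|g_k|^2(z+\kappa_km)=-\bar g_k$ gives $vz+am=-\bar m$, that is,
$$y=\eta v+ay,\qquad v\lambda=-(1+a)\operatorname{Re}m.\tag{20}$$
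Hence $a<1$ and $v\le2V$, where $V=|m|/|z|=\varepsilon y$. Since $\lambda\operatorname{Re}m\le0$,
$$|z+\kappa_km|\ge\frac{|\operatorname{Im}(z\bar m)|}{|m|}\ge\frac{|\lambda|\,y}{|m|}.$$
Also $|z+\kappa_km|\ge\eta\ge\eta y/|m|$. Together these give $|g_k|\le2\varepsilon$.

The bound $a<1$ shows that $g_k$ is bounded on $\mathbb H$ whenever $\hat p_k>0$. So $\rho_k$ is absolutely continuous, with the density stated in section 2.

**Proof of Lemma 3(b).** By the Cauchy–Schwarz inequality, $|m|^2\le a\langle1/\kappa_k\rangle\le1/\Gamma$. Also $|m|^2\le v\le2V$, so $|m|\le2/|z|$. By (20) and Cauchy's formula on the line $\eta=\ell$,
$$\int v\,d\lambda\le-2\int\frac{\operatorname{Re}m(\lambda+i\ell)}\lambda\,d\lambda=2\pi r(\ell)\le2\pi\Gamma^{-1/2}.\tag{21}$$

Let $\beta=\langle\kappa_kg_k^2\rangle$, so that $|\beta|\le a<1$. Differentiating (3) gives $(1-\beta)m'=\langle g_k^2\rangle$, and we have $z\langle g_k^2\rangle=-m(1+\beta)$. Therefore
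$$h:=-\frac{zm'}m=\frac{1+\beta}{1-\beta},\qquad\operatorname{Re}h=\frac{1-|\beta|^2}{\theta^2}\ge\frac{1-a}{\theta^2}=\frac{\eta v}{y\theta^2}.$$
On the line $\eta=\ell$, the third term of $\mathcal E$ is thus at most $2V\operatorname{Re}h$.

For the second term, put $H=\operatorname{Re}(1+h)^{9/10}-1$. This harmonic function is nonnegative, because $\operatorname{Re}(1+h)\ge1$ and $\cos(9\phi/10)\ge(\cos\phi)^{9/10}$ for $|\phi|<\pi/2$. Since $|1+h|=2/\theta$, we have $\theta^{-9/10}\le C(1+H)$.

The quantity $y\min(1,\varepsilon)^{27/25}$ is always at most $V$. If $y\ge|m|/2$, then $\varepsilon\le2/|z|$, and it is at most $C\Gamma^{-1/2}|z|^{-27/25}$. Otherwise $|\operatorname{Re}m|\ge|m|/2$, and (20) gives $V\le2v$. With $U=H+\operatorname{Re}h$, we conclude that on the line $\eta=\ell$
$$\mathcal E\le C\big(v+\Gamma^{-1/2}|z|^{-27/25}+VU\big).$$
In view of (21), it remains to integrate $VU$.

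We first show that $|m(z)|\le3r(|z|)$. The Cauchy–Schwarz inequality gives
$$|m|^2\le(a+v/V)\Big\langle\frac1{\kappa_k+1/V}\Big\rangle\le3|m|\Big\langle\frac1{|z|+\kappa_k|m|}\Big\rangle.$$
If $|m|\ge r(|z|)$, the last average is at most $r(|z|)$, which proves the claim.

On the imaginary axis, $h(it)=-tr'(t)/r(t)>0$. So $r$ is decreasing, and $U(it)\le2h(it)$. For $s\ge\ell$ and $t\in[s/2,s]$, the Poisson representation and Harnack's inequality give
$$\int_{|\lambda|\le2s}U(\lambda+i\ell)\,d\lambda\le Cs\,U(i(\ell+s))\le Cs\,U(it).$$
Consequently,
$$\int_{s\le|\lambda+i\ell|<2s}VU\,d\lambda\le Cr(s)\,U(it)\le-Ct\,r'(t).$$
Averaging against $dt/t$ on $[s/2,s]$ bounds the left-hand side by $C(r(s/2)-r(s))$. The sum over $s=2^j\ell$, $j\ge0$, is at most $Cr(\ell/2)\le C\Gamma^{-1/2}$.

**Proof of Lemma 3(c).** Write $m_0=m(z_0)$, evaluate $\beta$ at $z_0$, and let $\mathcal D=\{|w-m_0|\le y/2\}$. For $z\in Q$ and $w\in\mathcal D$,
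$$|z+\kappa_kw|\ge\frac1{|g_k|}-2\ell-\frac{\kappa_ky}2\ge\frac1{4|g_k|}.$$
It follows that
$$|\Psi_z(w)-\Psi_{z_0}(w)|\le32\ell v\le2^{-15}\theta y.\tag{22}$$

Let $\zeta(w)=(w-m_0)/(w-\bar m_0)$. By the Schwarz lemma, $\zeta(\Phi_{z_0}(w))=\zeta(w)\varphi(w)$, where $\varphi$ is analytic on $\mathbb H$ with $|\varphi|\le1$ and $\varphi(m_0)=\beta$. On $\mathcal D$ we have $|\zeta|\le1/3$. The function $1-\varphi$ has positive real part, so Harnack's bound gives
$$|1-\varphi|\le\theta\,\frac{1+|\zeta|}{1-|\zeta|}\le2\theta\quad\text{on }\mathcal D.$$
The inverse of $\zeta$ has derivative at most $9y/2$ in modulus on $\{|\zeta|\le1/3\}$. Hence $|\Psi_{z_0}|\le3\theta y$ on $\mathcal D$, and by (22), $|\Psi_z|\le4\theta y$ there.

Cauchy's estimates and (22) now give $|\Psi_z'(m_0)-(1-\beta)|\le\theta/4$, and $|\Psi_z''(w)|\le128\,\theta/y$ for $|w-m_0|\le y/4$. Thus $|\Psi_z'-(1-\beta)|\le\theta/2$ on the disc $|w-m_0|\le2\delta y$. For $w,w'$ in this disc,
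$$|\Psi_z(w)-\Psi_z(w')|\ge\tfrac12\theta\,|w-w'|.\tag{23}$$

Whenever $m(z)$ lies in the disc, (22) and (23) give $|m(z)-m_0|\le2^{-14}y<\delta y$. Since $Q$ is connected and contains $z_0$, this bound holds on all of $Q$. Taking $w'=m(z)$ in (23) completes the proof. ∎

## References

[1] J. D. Silva and F. L. Metz, Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties, arXiv:2209.06805.

[2] T. Rogers, I. Pérez Castillo, R. Kühn and K. Takeda, Cavity approach to the spectral density of sparse symmetric random matrices, *Phys. Rev. E* **78** (2008) 031116.

[3] C. Bordenave and M. Lelarge, Resolvent of large random graphs, *Random Struct. Algorithms* **37** (2010) 332.

[4] F. L. Metz and J. D. Silva, Spectral density of dense random networks and the breakdown of the Wigner semicircle law, *Phys. Rev. Research* **2** (2020) 043116.

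[5] A. Dembo, E. Lubetzky and Y. Zhang, Empirical spectral distributions of sparse random graphs, arXiv:1610.05186.

[6] M. Keller, Absolutely continuous spectrum for multi-type Galton Watson trees, arXiv:1109.1959.

[7] C. Bordenave, On quantum percolation in finite regular graphs, *Ann. Henri Poincaré* **16** (2015) 2465.

[8] A. Arras and C. Bordenave, Existence of absolutely continuous spectrum for Galton–Watson random trees, *Commun. Math. Phys.* (2023), arXiv:2105.10177.

[9] E. Bordiga, G. Cipolloni and M. Salvi, Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees, arXiv:2612.26946.

[10] S. Becker and I. Oltman, Quantum percolation conjecture on regular trees, arXiv:2609.38017.

[11] P. Bourgade, G. Cipolloni, J. Henheik, J. Huang and A. Knowles, Bulk universality for Erdős–Rényi graphs with diverging mean degree, arXiv:2612.28928.

[12] D. Tapias and P. Sollich, Multifractality and statistical localization in highly heterogeneous random networks, *Europhys. Lett.* **144** (2023) 41001.

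[13] J. W. Baron and T. Rogers, Local density of states distribution and multifractal eigenvectors of weighted random networks via the cavity approach, arXiv:2606.10915.

[14] D. Aldous and R. Lyons, Processes on unimodular random networks, *Electron. J. Probab.* **12** (2007) 1454.

[15] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory*, American Mathematical Society, 2017.

[16] M. Aizenman, R. Sims and S. Warzel, Stability of the absolutely continuous spectrum of random Schrödinger operators on tree graphs, arXiv:math-ph/0502006.

[17] R. Froese, D. Hasler and W. Spitzer, Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem, *Commun. Math. Phys.* **269** (2007) 239.

[18] B. Davis, On the weak type (1,1) inequality for conjugate functions, *Proc. Amer. Math. Soc.* **44** (1974) 307.

[19] S. V. Kislyakov, Interpolation of $H^p$-spaces: some recent developments, *Israel Math. Conf. Proc.* **13** (1999) 102.
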